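# THE POOLED GENERALIZATION GAP BOUNDS THE FAIRNESS-AWARE FEDERATED LOSS WITH A SHARP FACTOR OF 2 − 1/τ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness-aware federated learning (FAFL) judges a model by a weighted average of its largest client losses. Its known generalization bound pools the data of all clients, but multiplies the empirical objective by $\tau$, the reciprocal of the protected fraction of clients. We determine how far this factor can be lowered. For independent clients and bounded nonnegative losses, $\tau$ can be replaced by $2-1/\tau$ with the same complexity term, at the cost of a logarithm in the deviation term. If complexity is measured by the expected uniform gap of the pooled loss, then this factor and the coefficient $1$ of the gap are both exactly optimal in the worst case, for every $\tau>1$. If complexity is measured by the pooled Rademacher average, the price of a smaller factor depends on the loss. Suppose that each client has at most $m$ examples. For the 0–1 loss, $\tau\ge2$ and $\gamma\in[0,1]$, the best coefficient at factor $1+\gamma$ is $\Theta(\min\{\gamma^{-1/2},m^{1/4}\})$. For general bounded losses and large $\tau$ and $m$, it is $\Theta(\sqrt m)$ at every factor in $[1,1.38]$.

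## 1 INTRODUCTION

A federated network may hold a great deal of data even though each client holds very little (McMahan et al., 2017). The average loss of a model can then be estimated well, while its loss on any single client cannot. This is a difficulty for fair objectives, which depend on the clients with the largest losses (Mohri et al., 2019; Pillutla et al., 2021).

The FAFL paper (Anonymous, n.d.) studies one such objective, a heterogeneous conditional value at risk (CVaR) of the client losses, denoted $f_\alpha$. Its Theorem 3 states that, uniformly over models,
$$f_\alpha\le\tau\hat f_\alpha+2\mathfrak R+\text{deviation term}.$$
Here $\hat f_\alpha$ is the empirical objective and $\mathfrak R$ is a Rademacher complexity of the pooled data. Protecting the worst 1% of the clients gives $\tau=100$, so the factor can make the bound vacuous. Theorem G.1 of that paper removes the factor by treating each client separately, but its error no longer vanishes as clients are added. The union bound over mixture weights of Mohri et al. (2019) and the quantile bound of Eastwood et al. (2022) likewise need growing local samples.

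Other tools leave the difficulty in place. Lee et al. (2020) and Mulumudi et al. (2026) bound the CVaR of the losses of single examples. Those losses are observed, whereas the expected loss of a client is not. Maurer and Pontil (2019) treat L-statistics with Lipschitz weight functions, which excludes the step function of CVaR. The closest general result that we know is the vector contraction inequality of Maurer (2016). It gives factor $1$, but multiplies $\mathfrak R$ by order $\sqrt m$ for clients with $m$ examples. For standard classes this cancels the whole benefit of having several examples per client.

In this work, we show that pooling costs a factor below two, however small the protected group is. Our contributions, all for bounded nonnegative losses and independent samples, are the following.

- We replace $\tau$ by $2-1/\tau$, with an extra logarithm in the deviation term. The complexity term is the expected uniform gap $\mathfrak G\le2\mathfrak R$ of the pooled loss.
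- For every $\tau>1$, we show that neither this factor nor the coefficient of $\mathfrak G$ can be lowered, however much the other is raised. The exact examples have one sample per client. For every fixed local sample size, the necessary factor tends to $2$ as $\tau\to\infty$.
- For the 0–1 loss and $\tau\ge2$, we determine the trade-off between factors in $[1,2]$ and the coefficient of $\mathfrak R$, up to universal constants. At factor $1$, the answer is $m^{1/4}$.
- For real-valued losses and large $\tau$ and $m$, we show that a coefficient of order $\sqrt m$ is necessary even at factor $1.38$.

Section 2 fixes the setting and Section 3 formulates the question. Section 4 introduces the coupling behind the upper bounds, and Section 5 states the results. The proofs are in the appendix.

## 2 PRELIMINARIES

**Notation:** We write $x_+=\max(x,0)$, and $h_\omega(z)\in[0,B]$ for the loss of model $\omega\in\mathcal W$ on example $z$. To avoid questions of measurability, $\mathcal W$ is countable. The variables $\sigma_{ij}$ are independent uniform signs.

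**Federated Learning Scenario:** Client $i\in[n]$ holds an i.i.d. sample $S^i=(z^i_1,\dots,z^i_{m_i})$ from a distribution $P_i$, and the samples of different clients are independent. Its expected and empirical losses are $f^i(\omega)$ and $\hat f^i(\omega)$. Let $p_i=m_i/\sum_jm_j$, fix $\alpha_i\in[p_i,1]$, and set
$$w_i=\frac{p_i}{\alpha_i},\qquad \tau=\sum_iw_i\ge1,\qquad s^2=\sum_i\frac{w_i^2}{m_i},\qquad m=\max_im_i .$$
The FAFL objective and its dual form (Anonymous, n.d., Lemma 1) are
$$f_\alpha(\omega)=\max_{\substack{0\le v_i\le w_i\\ \sum_iv_i=1}}\sum_iv_if^i(\omega)=\min_{\eta\ge0}\Big\{\eta+\sum_iw_i(f^i(\omega)-\eta)_+\Big\}.\tag{1}$$
The empirical objective $\hat f_\alpha$ is defined in the same way from the $\hat f^i$.

## 3 POOLED GENERALIZATION BOUNDS

### 3.1 PROBLEM FORMULATION

Put $X_i(\omega)=f^i(\omega)-\hat f^i(\omega)$ and $Y_i(\omega)=\frac1{m_i}\sum_j\sigma_{ij}h_\omega(z^i_j)$. The pooled gap and the pooled Rademacher complexity are
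$$\mathfrak G=\mathbb E\sup_\omega\sum_iw_iX_i(\omega),\qquad \mathfrak R=\mathbb E\sup_\omega\sum_iw_iY_i(\omega).$$
The FAFL paper proves its Theorem 3 by showing that, with probability at least $1-\delta$,
$$f_\alpha\le\tau\hat f_\alpha+\mathfrak G+Bs\sqrt{\tfrac12\log(1/\delta)},$$
and then using $\mathfrak G\le2\mathfrak R$. We use the slightly larger deviation term
$$r_\delta=Bs\left(2+\sqrt{\tfrac12\log\frac{3}{\delta\min(s,1)}}\right).$$

**Definition 1 (Valid pair).** *Let $\Gamma\in\{\mathfrak G,\mathfrak R\}$ and $C,A\ge0$. The pair $(C,A)$ is valid for $\Gamma$ on an instance if, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f_\alpha(\omega)\le C\hat f_\alpha(\omega)+A\Gamma+r_\delta\qquad\text{for all }\omega\in\mathcal W.$$

**Definition 2 (Refuted pair).** *The pair $(C,A)$ is refuted for $\Gamma$ at $(\tau,m)$ if there are $c>0$ and a sequence of instances with $n\to\infty$, $m_i=m$, $\alpha_i=1/\tau$ and $B\le2$, such that*
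$$\mathbb P\Big(\sup_\omega\{f_\alpha(\omega)-C\hat f_\alpha(\omega)\}\ge A\Gamma+c\Big)\to1.$$

Along such a sequence $s=\tau/\sqrt{nm}\to0$. A refuted pair therefore fails with $r_\delta$, and with any other deviation term that vanishes as clients are added.

### 3.2 CONNECTION TO FAIRNESS

The factor $C$ measures how much unfairness the training data can hide. Suppose that a model can add a separate constant to the loss of each client. This freedom does not affect any $X_i$, so it is invisible to the pooled gap. Yet the model can raise the loss of exactly those clients whose samples happened to be easy. All training losses then become equal, while the true losses of these clients can be almost twice as large. Our first two theorems show that this example is the worst case.

## 4 THE PROPOSED COUPLING

Consider one client, drop its index, and let $\xi$ consist of its sample and its signs. A *selection* $\hat\omega$ is a measurable function of $\xi$ with finitely many values in $\mathcal W$. For a law $\pi$ on $\mathcal W$ and a bounded function $\psi(\omega,\xi)$, define
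$$T_\psi(\pi)=\sup\ \mathbb E\,\psi(\omega',\xi),$$
where the supremum is over all couplings of $\xi$ with a random model $\omega'\sim\pi$. The independent coupling shows that $T_X,T_Y\ge0$.

Functionals of this kind go back to Fernique (1976). We combine them with the term-by-term replacement used to prove contraction inequalities (Ledoux and Talagrand, 1991; Meir and Zhang, 2003; Maurer, 2016).

**Lemma 1.** *Let $\varphi_i(\omega,\xi_i)$ and $\psi_i(\omega,\xi_i)$ be bounded. Suppose that $\mathbb E\varphi_i(\hat\omega,\xi_i)\le T_{\psi_i}(\pi)$ for every $i$ and every selection $\hat\omega$ of client $i$, where $\pi$ is the law of $\hat\omega$. Then*
$$\mathbb E\sup_\omega\sum_iw_i\varphi_i(\omega,\xi_i)\le\mathbb E\sup_\omega\sum_iw_i\psi_i(\omega,\xi_i).$$

Our main coupling keeps the selected model on an event $E$ and redraws it elsewhere. In the applications, $E$ is the event that the selected model has a large true loss on this client.

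**Lemma 2.** *Let $\hat\omega$ be a selection with law $\pi$, and let $E$ be an event determined by $\xi$, with probability $p$.*

*(a) Suppose that $0<p<1$. Let $\omega^-$ be independent of $\xi$, with the law of $\hat\omega$ given $E^c$. Then*
$$\mathbb E[X(\hat\omega)1_E]\le T_X(\pi)+\mathbb E[X(\omega^-)1_E].$$

*(b) For every $p\in[0,1]$,*
$$\mathbb E[f(\hat\omega)1_E]\le T_X(\pi)+\mathbb E\big[(1_E+p1_{E^c})\hat f(\hat\omega)\big].$$

In (b), true loss of mass $p$ is paid for by empirical loss of mass $p(2-p)$. Taking $p=1/\tau$ explains the factor $2-1/\tau$.

These lemmas will control, for a fixed threshold $\eta$, the expectation of
$$D_C(\eta)=\sup_\omega\Big\{f_\alpha(\omega)-C\eta-\sum_iw_i(\hat f^i(\omega)-\eta)_+\Big\}.$$
A peeling argument then allows the threshold to depend on the data.

**Lemma 3.** *Let $C\in[1,2]$, and suppose that $\mathbb ED_C(\eta)\le M$ for all $\eta\ge0$. For $\zeta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\omega$ satisfies*
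$$f_\alpha(\omega)\le(C+\zeta)\hat f_\alpha(\omega)+M+Bs\Big(1+\sqrt{\tfrac12\log\tfrac3{\zeta\delta}}\Big).\tag{2}$$
*In particular, $f_\alpha\le C\hat f_\alpha+M+r_\delta$ holds for all $\omega$ with probability at least $1-\delta$.*

## 5 THEORETICAL RESULTS

### 5.1 THE OPTIMAL FACTOR

**Theorem 1.** *On every instance, $\mathbb ED_{2-1/\tau}(\eta)\le\mathfrak G$ for all $\eta\ge0$. Hence, with probability at least $1-\delta$, every $\omega$ satisfies*
$$f_\alpha(\omega)\le\Big(2-\frac1\tau\Big)\hat f_\alpha(\omega)+\mathfrak G+r_\delta\le\Big(2-\frac1\tau\Big)\hat f_\alpha(\omega)+2\mathfrak R+r_\delta .$$

The factor is smaller than $\tau$ for every $\tau>1$. By (2), the $\log(1/s)$ in $r_\delta$ can be replaced by $\log(1/\zeta)$ if $\zeta$ is added to the factor.

For a comparison with vector contraction, take equal clients and a class with $\mathfrak R$ of order $\tau\sqrt{d/(nm)}$. The complexity term of Theorem 1 is small once the total number of examples is much larger than $\tau^2d$. The term $\sqrt m\,\mathfrak R$ is small only when the number of clients is that large.

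**Remark 1.** The bound on $\mathbb ED_{2-1/\tau}(\eta)$ uses only that clients are independent and that each $\hat f^i$ is a bounded, nonnegative, unbiased estimate of $f^i$. It allows arbitrary dependence within a client.

**Theorem 2.** *Let $\tau>1$.*

*(a) For every $m\ge1$, each pair $(C,A)$ with $C<2-\tau^{-1/m}$ is refuted for $\mathfrak G$ at $(\tau,m)$.*

*(b) Each pair $(C,A)$ with $A<1$ is refuted for $\mathfrak G$ at $(\tau,1)$.*

*Consequently, $(C,A)$ is valid for $\mathfrak G$ on all instances with this value of $\tau$ if and only if $C\ge2-1/\tau$ and $A\ge1$.*

The example in (a) uses linear predictors with the absolute loss, so convexity does not improve the factor.

### 5.2 CLASSIFICATION

Unlike $\mathfrak G$, the Rademacher complexity charges a class for adding constants to its losses. A larger multiple of $\mathfrak R$ can therefore buy a smaller factor. We now find the price for classification, with the convention $0^{-1/2}=\infty$.

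**Theorem 3.** *Suppose that the losses lie in $\{0,1\}$. For every $\gamma\in[0,1]$, with probability at least $1-\delta$, every $\omega$ satisfies*
$$f_\alpha(\omega)\le(1+\gamma)\hat f_\alpha(\omega)+800\min\{\gamma^{-1/2},m^{1/4}\}\,\mathfrak R+r_\delta .$$

**Theorem 4.** *There is a universal $c>0$ with the following property. For all $\tau\ge2$, $m\ge1$ and $\gamma\in[0,1]$, the pair*
$$\big(1+\gamma,\ c\min\{\gamma^{-1/2},m^{1/4}\}\big)$$
*is refuted for $\mathfrak R$ at $(\tau,m)$ by linear classifiers with the 0–1 loss.*

Thus any fixed factor above $1$ costs only a constant, which is independent of $n$, $m$ and $\tau$. We have not optimized the number $800$.

### 5.3 REAL-VALUED LOSSES

For real-valued losses, factors close to $1$ cost much more.

**Theorem 5.** *(a) The pair $(1,2\sqrt{2m})$ is valid for $\mathfrak R$ on every instance.*

*(b) There are universal $\tau_0$, $m_0$ and $c>0$ such that $(1.38,\,c\sqrt m)$ is refuted for $\mathfrak R$ at $(\tau,m)$ whenever $\tau\ge\tau_0$ and $m\ge m_0$. The example uses linear predictors with the absolute loss.*

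Part (a) follows from Maurer (2016) and is included to show that (b) is tight. For large $\tau$ and $m$, the best coefficient of $\mathfrak R$ has order $\sqrt m$ throughout $1\le C\le1.38$. By Theorem 1, it is at most $2$ at $C=2-1/\tau$.

## 6 CONCLUSION

We have shown that the factor $\tau$ in the FAFL generalization bound can be lowered to $2-1/\tau$, and that this is the exact limit for bounds based on the pooled gap. For the 0–1 loss and $\tau\ge2$, we have also found the trade-off with the pooled Rademacher complexity up to constants. These results are one-sided uniform bounds and make no claim about excess risk.

Three questions remain open. For real-valued losses, we have not determined the best coefficient of $\mathfrak R$ when $1.38<C<2-1/\tau$. When every client has exactly $m>1$ examples, we only place the optimal factor for $\mathfrak G$ between $2-\tau^{-1/m}$ and $2-1/\tau$. Finally, we do not know whether the $\log(1/s)$ in $r_\delta$ is needed at the exact factor.

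## REFERENCES

Anonymous. Fairness-aware federated learning. Manuscript under double-blind review, n.d.

C. Eastwood, A. Robey, S. Singh, J. von Kügelgen, H. Hassani, G. J. Pappas, and B. Schölkopf. Probable domain generalization via quantile risk minimization. arXiv:2207.09944, 2022.

X. Fernique. Évaluations de processus gaussiens composés. In *Probability in Banach Spaces*. Springer, 1976.

P. Hitczenko and S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. *Annals of Probability*, 29, 2001.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Lee, S. Park, and J. Shin. Learning bounds for risk-sensitive learning. In *NeurIPS*, 2020.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.

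B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. In *ICML*, 2019.

D. K. Mulumudi, P. Manupriya, G. Aminian, and A. Raj. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053, 2026.

K. Pillutla, Y. Laguel, J. Malick, and Z. Harchaoui. Federated learning with superquantile aggregation for heterogeneous data. arXiv:2112.09429, 2021.

## A PROOF OF LEMMA 1

*Proof.* By monotone convergence, we may assume that $\mathcal W$ is finite. Fix $i$ and a function $u:\mathcal W\to\mathbb R$. Let $\hat\omega$ maximize $u(\omega)+w_i\varphi_i(\omega,\xi_i)$, and let $\pi$ be its law. Then
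$$\mathbb E\max_\omega\{u+w_i\varphi_i\}\le\int u\,d\pi+w_iT_{\psi_i}(\pi)\le\mathbb E\max_\omega\{u+w_i\psi_i\}.$$
The second inequality holds because $\mathbb Eu(\omega')=\int u\,d\pi$ under every coupling.

Now condition on $(\xi_j)_{j\ne i}$ and let $u$ be the sum of the other clients' terms. This replaces $\varphi_i$ by $\psi_i$. Doing so for $i=1,\dots,n$ proves the lemma. □

## B PROOF OF LEMMA 2

*Proof.* Write $T=T_X(\pi)$.

For (a), let $\omega'=\hat\omega$ on $E$ and $\omega'=\omega^-$ on $E^c$. Then $\omega'\sim\pi$. Independence gives $\mathbb EX(\omega^-)=0$, and so
$$T\ge\mathbb EX(\omega')=\mathbb E[X(\hat\omega)1_E]-\mathbb E[X(\omega^-)1_E].$$

Part (b) reduces to $T\ge0$ when $p=0$, and to $T\ge\mathbb EX(\hat\omega)$ when $p=1$. Let $0<p<1$. Losses are nonnegative, so $X\le f$ and
$$\mathbb E[X(\omega^-)1_E]\le p\,\mathbb Ef(\omega^-)=\frac p{1-p}\mathbb E[f(\hat\omega)1_{E^c}].$$
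Part (a) and the inequality $T\ge\mathbb EX(\hat\omega)$ give, respectively,
$$\begin{aligned}(1-p)T&\ge(1-p)\,\mathbb E[X(\hat\omega)1_E]-p\,\mathbb E[f(\hat\omega)1_{E^c}],\\ pT&\ge p\,\mathbb E[X(\hat\omega)1_E]+p\,\mathbb E[(f(\hat\omega)-\hat f(\hat\omega))1_{E^c}].\end{aligned}$$
Their sum is $T\ge\mathbb E[X(\hat\omega)1_E]-p\,\mathbb E[\hat f(\hat\omega)1_{E^c}]$, which is (b). □

## C PROOF OF LEMMA 3

*Proof.* Changing one example of client $i$ changes $D_C(\eta)$ by at most $Bw_i/m_i$. McDiarmid's inequality therefore gives $\mathbb P(D_C(\eta)>M+y)\le\exp(-2y^2/(B^2s^2))$ for $y\ge0$.

Set $\Delta=Bs/2$, $\eta_j=(j+1)\Delta$ and $x=Bs\sqrt{\frac12\log\frac3{\zeta\delta}}$. Then
$$\sum_{j\ge0}\mathbb P\big(D_C(\eta_j)>M+x+\zeta j\Delta\big)\le\frac{\zeta\delta}3\sum_{j\ge0}e^{-\zeta^2j^2/2}\le\frac{\zeta\delta}3\Big(1+\frac{\sqrt{\pi/2}}\zeta\Big)\le\delta.$$

Suppose that none of these events occurs. Given $\omega$, let $\eta\ge0$ attain the empirical minimum in (1), and put $j=\lfloor\eta/\Delta\rfloor$. Since $j\Delta\le\eta\le\eta_j\le\eta+\Delta$,
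$$f_\alpha(\omega)\le(C+\zeta)\eta+\sum_iw_i(\hat f^i(\omega)-\eta)_++C\Delta+M+x\le(C+\zeta)\hat f_\alpha(\omega)+Bs+M+x.$$
This is (2). For the last claim, take $\zeta=\min(s,1)$ and use $\zeta\hat f_\alpha\le Bs$. □

## D PROOF OF THEOREM 1

*Proof.* Fix $\eta\ge0$, and put $a=1/\tau$ and $\eta'=2(1-a)\eta$. We use the threshold $\eta'$ for true losses and $\eta$ for empirical losses. Define
$$\varphi_i(\omega)=(f^i(\omega)-\eta')_+-(\hat f^i(\omega)-\eta)_+-a^2\eta .$$

Fix a client and a selection $\hat\omega\sim\pi$. Let $E=\{f(\hat\omega)>\eta'\}$ have probability $p$. The weight $\chi=1_E+p1_{E^c}$ lies in $[0,1]$ and has mean $2p-p^2$. Hence $\chi\hat f\le(\hat f-\eta)_++\chi\eta$, and Lemma 2(b) gives
$$\mathbb E(f(\hat\omega)-\eta')_+\le T_X(\pi)+\mathbb E(\hat f(\hat\omega)-\eta)_++(2p-p^2)\eta-p\eta'.$$
The last two terms sum to $(2ap-p^2)\eta\le a^2\eta$. Thus $\mathbb E\varphi(\hat\omega)\le T_X(\pi)$, and Lemma 1 yields $\mathbb E\sup_\omega\sum_iw_i\varphi_i\le\mathfrak G$.

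By (1), $f_\alpha\le\eta'+\sum_iw_i(f^i-\eta')_+$. Moreover, $\eta'+\tau a^2\eta=(2-1/\tau)\eta$. It follows that $D_{2-1/\tau}(\eta)\le\sup_\omega\sum_iw_i\varphi_i$, which proves the first claim. The second follows from Lemma 3 and $\mathfrak G\le2\mathfrak R$. □

## E PROOF OF THEOREM 2

In all our lower bounds $w_i=\tau/n$, and limits are in probability as $n\to\infty$. We repeatedly use one consequence of (1). If the clients with true loss at least $b$ have total weight at least $1-o(1)$, then $f_\alpha\ge b-o(1)$.

*Proof.* (a) Let $\varepsilon=\tau^{-1/m}$. Client $i$ has the basis vector $e_i$ as its feature and has labels $y\sim\mathrm{Bernoulli}(1-\varepsilon)$. For $\omega\in\{0,\frac1m,\dots,1\}^n$, the predictor $x\mapsto-\langle\omega,x\rangle$ has absolute loss $y+\omega_i$. No $X_i$ depends on $\omega$, so $\mathfrak G=0$.

Let $\bar y_i$ be the mean label of client $i$, and choose $\omega_i=1-\bar y_i$. Every empirical loss equals $1$, so $\hat f_\alpha=1$. The clients with $\bar y_i=0$ have true loss $2-\varepsilon$, and their total weight tends to $\tau\varepsilon^m=1$. Therefore $f_\alpha-C\hat f_\alpha\ge2-\varepsilon-C-o(1)$.

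(b) Let $m=1$ and $y\sim\mathrm{Bernoulli}(1-1/\tau)$. Give client $i$ the loss $\omega_iy$, where $\omega\in\{0,1\}^n$. Then
$$\mathfrak G=\tau\,\mathbb E(1-1/\tau-y)_+=1-1/\tau>0.$$
The choice $\omega_i=1-y_i$ gives $\hat f_\alpha=0$. The clients with $y_i=0$ have true loss $1-1/\tau$ and total weight tending to $1$. Hence $f_\alpha\ge\mathfrak G-o(1)$.

The final statement follows from (a) with $m=1$, from (b), and from Theorem 1. □

## F PROOF OF THEOREM 3

We work with one client, and $m$ denotes its sample size until the last step. For an integrable variable $Z$, let
$$N_q(Z)=\max\{\mathbb E[\chi Z]:0\le\chi\le1,\ \mathbb E\chi=q\}.$$
This quantity depends only on the law of $Z$, and the maximum is attained by a function of $Z$.

Let $L_\theta=\sum_{j\le m}\sigma_jb_j$, where the $b_j\sim\mathrm{Bernoulli}(\theta)$ are independent of each other and of the signs. For losses in $\{0,1\}$,
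$$m\big(Y(\omega_1)-Y(\omega_2)\big)\sim L_\theta,\qquad\theta=P(h_{\omega_1}\ne h_{\omega_2})\ge|f(\omega_1)-f(\omega_2)|.\tag{F.1}$$

The first lemma uses the classical comparison between quantiles and moments of independent sums (see Hitczenko and Montgomery-Smith, 2001). We give a direct proof.

**Lemma F.1.** *If $f(\omega)\le r$, $1\ge\theta\ge d\ge1/m$ and $0<q\le1/2$, then*
$$N_q(\pm X(\omega))\le174\sqrt{1+r/d}\;N_q(L_\theta)/m.$$

*Proof.* Write $L=L_\theta$. A nonempty sum of signs is nonzero with probability at least $1/2$, so $\mathbb P(L\ge1)\ge(1-e^{-1})/4>1/8$.

Let $x$ be the least positive integer with $\mathbb P(L\ge x)\le q/4$. Then $x\ge2$ and $\mathbb P(L\ge x-1)>q/4$. Since also $\mathbb P(L\ge0)\ge q$,
$$N_q(L)\ge\frac q4(x-1)\ge\frac{qx}8.$$

By the reflection inequality, the partial sums of $L$ reach $x$ with probability at most $q/2$. Their steps have size at most one, so the strong Markov property gives
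$$\mathbb P(|L|\ge kx)\le2e^{-k\ell}\quad(k=1,2,\dots),\qquad\ell=\log(2/q)\ge\log4.$$
Thus $\lfloor|L|/x\rfloor$ is stochastically dominated by $(\log2+Z)/\ell$, where $Z$ is standard exponential. Take an even integer $\nu\in[\ell,\ell+2]$. Since $\|Z\|_\nu\le\nu$,
$$\|L\|_\nu\le x\Big(1+\frac{\log2+\nu}\ell\Big)\le4x\le\frac{32}qN_q(L).$$

Expanding the power shows that $\mathbb EL_\theta^\nu$ is a polynomial in $\theta$ with nonnegative coefficients and degree at most $\nu/2$. Hence $\|L_{f(\omega)}\|_\nu\le\sqrt{1+r/d}\,\|L\|_\nu$. Hölder's inequality and symmetrization give
$$N_q(\pm X(\omega))\le q^{1-1/\nu}\|X(\omega)\|_\nu\le\frac{2eq}m\|L_{f(\omega)}\|_\nu .$$
Combining these bounds proves the lemma, because $64e<174$. □

Now fix a selection $\hat\omega\sim\pi$. Put $F=f(\hat\omega)$ and $U=T_Y(\pi)$, and let $r_0$ be a median of $F$.

**Lemma F.2.** *The following hold.*

*(i) $T_X(\pi)\le2U$.*

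*(ii) If $b\ge1/m$, then $\mathbb E\min(|F-r_0|,b)\le8\sqrt{mb}\,U$.*

*(iii) If $|r-r_0|\ge d\ge1/m$, then $\mathbb E[X(\hat\omega)1_{F>r}]\le350\sqrt{1+r_+/d}\;U$.*

*Proof.* (i) Take any coupling of $\omega'\sim\pi$ with the sample. Draw fresh signs, and replace $z_j$ by a fresh example whenever $\sigma_j=1$. The resulting sample and signs have the law of $\xi$. On them, $Y(\omega')$ has mean equal to half the original mean of $X(\omega')$.

(ii) Draw $\omega_1,\omega_2\sim\pi$ independently of each other and of $\xi$. Select the one with the larger $Y$, breaking ties by a fair coin. By (F.1), each is selected with conditional probability $1/2$ given the pair. The selected model therefore has law $\pi$, and
$$U\ge\tfrac12\mathbb E|Y(\omega_1)-Y(\omega_2)|.$$
We have $\mathbb EL_\theta^2=m\theta$ and $\mathbb EL_\theta^4\le m\theta+3m^2\theta^2$. Hölder's inequality in the form
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\tag{F.2}$$
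gives $\mathbb E|L_\theta|/m\ge g(\theta)$, where $g(x)=x/\sqrt{1+3mx}$ is increasing.

Given $\omega_1$, the inequality $|f(\omega_1)-f(\omega_2)|\ge|f(\omega_1)-r_0|$ holds with probability at least $1/2$. Hence $U\ge\frac14\mathbb Eg(|F-r_0|)$. The claim follows from
$$\min(x,b)\le\sqrt{1+3mb}\,g(x)\le2\sqrt{mb}\,g(x).$$

(iii) Let $q=\min\{\mathbb P(F>r),\mathbb P(F\le r)\}$. If $q=0$, the left side is $0$ or $\mathbb EX(\hat\omega)$, and (i) suffices. So assume that $q>0$, which forces $r\ge0$.

If $r>r_0$, let $\pi_1$ and $\pi_2$ be the laws of $\hat\omega$ given $F>r$ and given $F\le r_0$. If $r<r_0$, condition on $F\le r$ and on $F\ge r_0$ instead. In both cases $q\pi_1+\frac12\pi_2\le\pi$. Therefore
$$\pi_0=2\pi-q\pi_1-(1-q)\pi_2$$
is a probability measure.

Construct $\omega'$ as follows. With probability $1/2$, draw it from $\pi_0$ independently of $\xi$. Otherwise, draw $\omega_1\sim\pi_1$ and $\omega_2\sim\pi_2$ independently of $\xi$, and let $\chi(\xi)$ attain $N_q(Y(\omega_1)-Y(\omega_2))$ for this pair. Choose $\omega_1$ with probability $\chi(\xi)$, and $\omega_2$ otherwise. Then $\omega'\sim\pi$, so
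$$U\ge\tfrac12\,\mathbb E_{\omega_1,\omega_2}N_q\big(Y(\omega_1)-Y(\omega_2)\big).$$
Every such pair satisfies $|f(\omega_1)-f(\omega_2)|\ge d$. By (F.1) and Lemma F.1,
$$N_q(\pm X(\omega))\le348\sqrt{1+r/d}\;U\qquad\text{whenever }f(\omega)\le r.$$

Apply Lemma 2(a) with $E=\{F>r\}$, so that $f(\omega^-)\le r$. We have $\mathbb E[X(\omega^-)1_E]=\mathbb E[-X(\omega^-)1_{E^c}]$, and one of $E$ and $E^c$ has probability $q$. Conditioning on $\omega^-$ bounds this term by $348\sqrt{1+r/d}\,U$. Adding (i) proves (iii). □

*Proof of Theorem 3.* Fix $\eta\ge0$ and let $\varphi=(f-(1+\gamma)\eta)_+-(\hat f-\eta)_+$. We claim that
$$\mathbb E\varphi(\hat\omega)\le800\min\{\gamma^{-1/2},m^{1/4}\}\,U.\tag{F.3}$$
We may assume that $\eta\le1$, since otherwise $\varphi=0$. For any $r$, the inequality $(\hat f-\eta)_+\ge(\hat f-\eta)1_{F>r}$ gives
$$\varphi(\hat\omega)\le X(\hat\omega)1_{F>r}+H_r,\qquad H_r=(F-(1+\gamma)\eta)_+-(F-\eta)1_{F>r}.$$
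We make two choices of $r$, both away from the median.

*First choice.* Let $b=(1+\sqrt{m\eta})/m$, and take
$$r=\begin{cases}\eta&\text{if }|\eta-r_0|\ge b,\\ r_0+b&\text{if }r_0\le\eta<r_0+b,\\ r_0-b&\text{if }r_0-b<\eta<r_0.\end{cases}$$
The term $H_r$ can be positive only when $F$ lies between $\eta$ and $r$. In that case $H_r\le|F-\eta|\le\min(|F-r_0|,b)$. Also $|r-r_0|\ge b$ and $1+r_+/b\le2+\eta/b\le2mb$. Lemma F.2 gives
$$\mathbb E\varphi(\hat\omega)\le(350\sqrt2+8)\sqrt{mb}\;U\le503\,(1+\sqrt{m\eta})^{1/2}\,U.$$
This is at most $800m^{1/4}U$. If $\gamma>0$ and $\gamma m\eta\le2$, it is also at most $800\gamma^{-1/2}U$.

*Second choice.* Suppose that $\gamma m\eta>2$, and let $d=\gamma\eta/2>1/m$. Let $r$ be whichever of $\eta$ and $(1+\gamma)\eta$ is farther from $r_0$. Then $|r-r_0|\ge d$, $H_r\le0$ and $1+r/d\le5/\gamma$. Lemma F.2(iii) gives
$$\mathbb E\varphi(\hat\omega)\le350\sqrt{5/\gamma}\;U\le800\gamma^{-1/2}U.$$

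This proves (F.3). Now restore $m=\max_im_i$ and put $A=800\min\{\gamma^{-1/2},m^{1/4}\}$. By (1), $D_{1+\gamma}(\eta)\le\sup_\omega\sum_iw_i\varphi_i$. Lemma 1 with $\psi_i=AY_i$ gives $\mathbb ED_{1+\gamma}(\eta)\le A\mathfrak R$, and Lemma 3 completes the proof. □

## G PROOF OF THEOREM 4

*Proof.* Use the classifiers $x\mapsto1\{\langle\omega,x\rangle>0\}$ with $\omega\in\{0,1\}^n$. There are $2\lfloor n/\tau\rfloor$ active clients, whose total weight is at most $2$ and tends to $2$. The other clients only observe $(x,y)=(0,0)$ and have zero loss. An example of active client $i$ equals

- $(0,1)$ with probability $\lambda/m$, and then has loss $1$;
- $(e_i,0)$ with probability $\kappa/m$, and then has loss $\omega_i$;
- $(0,0)$ otherwise, and then has loss $0$.

Let $N_i$ and $K_i$ count the examples of the first two types. The supremum defining $\mathfrak R$ splits over clients, so
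$$m\mathfrak R\le2\,\mathbb E(L_{\kappa/m})_+=\mathbb E|L_{\kappa/m}|\le\min(\kappa,\sqrt\kappa).\tag{G.1}$$
Put $\Lambda=\min\{m/2,(96\gamma)^{-2}\}$, and note that $10\Lambda^{1/4}\ge\min\{\gamma^{-1/2},m^{1/4}\}$. Fix a universal $\lambda_0\ge576$ such that $5\lambda^{1/4}+2\le\sqrt\lambda/24$ for all $\lambda\ge\lambda_0$.

*Case $\Lambda\ge\lambda_0$.* Take $\lambda=\Lambda$ and $\kappa=24\sqrt\lambda\le\lambda$. Group the active clients into pairs. In each pair, set $\omega_i=1$ for the client with the smaller $N_i$ and $\omega_i=0$ for the other, breaking ties by a fair coin. The chosen clients have total weight tending to $1$, so $mf_\alpha\ge\lambda+\kappa-o(1)$.

Write $(N,K,J)$ for $(N_i,K_i,\omega_i)$ at an active client, and let $V=N-\lambda+J(K-\kappa)$. Since $(|V|-\kappa/2)_+\le V^2/(2\kappa)$, checking $J=0$ and $J=1$ separately gives
$$(N+JK-\lambda-\kappa/2)_+\le J(V+\kappa/2)+\frac{V^2}{2\kappa}.$$
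Use the threshold $(\lambda+\kappa/2)/m$ in (1). The pairs are i.i.d. and $\mathbb EJ=1/2$, so the law of large numbers gives
$$m\hat f_\alpha\le\lambda+\kappa+2\,\mathbb E[JV]+\frac{\mathbb EV^2}\kappa+o(1).$$

The variance $v$ of $N$ is at least $\lambda/2\ge1$, and its fourth central moment is at most $v+3v^2\le4v^2$. By (F.2), $\mathbb E|N-\lambda|\ge\sqrt v/2\ge\sqrt\lambda/3$. If $N'$ is the count of the partner, then
$$2\,\mathbb E[J(N-\lambda)]=\mathbb E\min(N,N')-\lambda=-\tfrac12\mathbb E|N-N'|\le-\tfrac12\mathbb E|N-\lambda|\le-\frac{\sqrt\lambda}6.$$
Furthermore,
$$2\,\mathbb E[J(K-\kappa)]\le\mathbb E|K-\kappa|\le\sqrt\kappa\le5\lambda^{1/4},\qquad\frac{\mathbb EV^2}\kappa\le\frac{2\lambda+2\kappa}\kappa=\frac{\sqrt\lambda}{12}+2.$$
Hence $m\hat f_\alpha\le\lambda+\kappa-\sqrt\lambda/24+o(1)$. Since $\gamma\sqrt\lambda\le1/96$,
$$m\big(f_\alpha-(1+\gamma)\hat f_\alpha\big)\ge\frac{\sqrt\lambda}{24}-2\gamma\lambda-o(1)\ge\frac{\sqrt\lambda}{48}-o(1).$$
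By (G.1), $m\mathfrak R\le5\lambda^{1/4}$. Every $A<\Lambda^{1/4}/240$ is therefore refuted.

*Case $\Lambda<\lambda_0$.* Take $\lambda=0$, $\kappa=1/2$ and $\omega_i=1\{K_i=0\}$. Then $\hat f_\alpha=0$. Since $\mathbb P(K_i=0)\ge1/2$, we have $mf_\alpha\ge1/2-o(1)$, whereas $m\mathfrak R\le1/2$ by (G.1). Every $A<1$ is therefore refuted.

Any $c<\min\{1/2400,\ 1/(10\lambda_0^{1/4})\}$ works in both cases. □

## H PROOF OF THEOREM 5

*Proof.* (a) Maurer (2016) proves the following. Suppose that real functions $\psi_i$ and vector-valued functions $\phi_i$ on a countable set satisfy $\psi_i(\omega)-\psi_i(\omega')\le\|\phi_i(\omega)-\phi_i(\omega')\|_2$ for all $\omega,\omega'$. Then, for independent signs,
$$\mathbb E\sup_\omega\sum_i\sigma_i\psi_i(\omega)\le\sqrt2\,\mathbb E\sup_\omega\sum_{i,j}\sigma_{ij}\phi_i(\omega)_j .$$
Given the data, Cauchy–Schwarz shows that the hypothesis holds for
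$$\psi_i(\omega)=w_i(\hat f^i(\omega)-\eta)_+,\qquad\phi_i(\omega)_j=\frac{\sqrt m\,w_i}{m_i}h_\omega(z^i_j).$$
Jensen's inequality gives $w_i(f^i-\eta)_+\le\mathbb E\psi_i$. Using (1) and symmetrizing over clients, we obtain
$$\mathbb ED_1(\eta)\le\mathbb E\sup_\omega\sum_i(\mathbb E\psi_i-\psi_i)\le2\,\mathbb E\sup_\omega\sum_i\sigma_i\psi_i\le2\sqrt{2m}\,\mathfrak R.$$
Lemma 3 now gives (a).

(b) Let $a=0.1$, $t=2.365$ and $I(x)=x\log x-x+1$. Then $I(a)<0.6698<0.6707<I(t)$. Let $\Pi\sim\mathrm{Poisson}(\lambda)$, where $\lambda$ is a multiple of $10$. Stirling's formula and the inequality $x_+\le t^x/\log t$ give
$$\mathbb P(\Pi\le a\lambda)\ge e^{-\lambda I(a)-O(\log\lambda)},\qquad\mathbb E(\Pi-t\lambda)_+\le\frac{e^{-\lambda I(t)}}{\log t}.$$
We can therefore fix $\lambda$ so that $\tau_0=2/\mathbb P(\Pi\le a\lambda)$ satisfies $\tau_0\,\mathbb E(\Pi-t\lambda)_+<10^{-4}\lambda$.

As $m\to\infty$, the variable $N\sim\mathrm{Binomial}(m,\lambda/m)$ converges in law to $\Pi$ and has bounded second moment. Hence there is $m_0\ge t\lambda$ such that, for all $m\ge m_0$,
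$$\tau_0\,\mathbb P(N\le a\lambda)>1,\qquad\tau_0\,\mathbb E(N-t\lambda)_+<10^{-4}\lambda.\tag{H.1}$$

Take $\lfloor\tau_0n/\tau\rfloor$ active clients, and give the others zero loss. As in Appendix E, active client $i$ has absolute loss $y+\omega_i$. Here $y\sim\mathrm{Bernoulli}(\lambda/m)$ and $\omega_i\in\{0,(t-a)\lambda/m\}$. The supremum defining $\mathfrak R$ splits over clients, so
$$m\mathfrak R\le\tau_0(t-a)\lambda\;\mathbb E\Big(\frac1m\sum_{j\le m}\sigma_j\Big)_+\le\frac{\tau_0(t-a)\lambda}{2\sqrt m}.$$

Let $N_i$ be the sum of the labels of client $i$, and choose $\omega_i\ne0$ exactly when $N_i\le a\lambda$. Then $m\hat f^i\le\max(t\lambda,N_i)$. Use the threshold $t\lambda/m$ in (1). By (H.1) and the law of large numbers,
$$mf_\alpha\ge(1+t-a)\lambda-o(1)=3.265\lambda-o(1),\qquad m\hat f_\alpha\le2.3651\lambda+o(1).$$
It follows that $m(f_\alpha-1.38\hat f_\alpha)\ge10^{-3}\lambda-o(1)$. For $c=10^{-3}/(\tau_0(t-a))$, we have $m\cdot c\sqrt m\,\mathfrak R\le\frac12\cdot10^{-3}\lambda$. This refutes $(1.38,c\sqrt m)$. □
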